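# Fee-Indexed Sharing Subsidies Give a Unique Equilibrium Outcome under Square-Root Utility and Scalable Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Merwaday *et al.* proposed that a government subsidize wireless providers in return for *proof-of-sharing*, the number of outside calls they carry. They left the existence of an equilibrium unproved, even for two providers and two regions. We study their game with any number of providers and regions, square-root utility, and fees that leave customers nonnegative utility in every region. We prove that a pure perfect equilibrium exists for concave technologies and concave rewards, and that the utility exponent 1/2 cannot be raised.

Our main result concerns how sharing should be paid for. Suppose that at least two providers can operate, every region receives outside calls, and networks are *scalable*, a homotheticity condition met by linear, Cobb–Douglas and Shannon technologies. If each outside call is paid at a fixed multiple of the provider's own subscription fee, then the pure equilibrium outcome is unique, with no restriction on asymmetry or market shares. No other nonzero per-call rate affine in the fee has this guarantee. For any rate with a flat part, including the original rule, there is a market with unequal deployment costs in which one provider holds over 99% of the subscribers in one equilibrium and under 1% in another. Under the fee-indexed rule, the government can reach any prescribed traffic shares by dividing a resource that the providers cannot do without.

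## I. Introduction

A licensed wireless provider has little reason to build capacity for people who pay someone else. Merwaday, Yuksel, Quint, Güvenç, Saad and Kapucu [1] proposed that the government supply that reason. It grants cash and bandwidth, and rewards each provider for the outside calls it serves. The providers then invest across regions and set subscription fees. The intended benefits are better coverage and a market in which small providers can compete.

To use such a subsidy, the government must know how the market will respond. In [1], the response is approximated numerically for two providers and two regions. The argument for a perfect equilibrium, and the policy conclusions, treat that response as a continuous function of the grants. This leaves three questions. Does an equilibrium exist? Does a policy determine it? Which market structures can the government bring about?

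The difficulty is that one fee applies in all regions. It is the prize in every regional contest for subscribers, and it also lowers the provider's chance of winning each of them. The providers compete for outside calls at the same time, with the same infrastructure and budgets.

We show that the answer to the second question depends on the form of the reward. A flat payment per call can leave both near-monopoly and near-exit of the same provider as equilibria. A payment proportional to the provider's own fee gives a single outcome for scalable networks, under the assumptions of Theorem 2.

Section II reviews earlier work, and Section III lists our contributions. Section IV defines the market. Section V proves existence, and Section VI treats uniqueness. Section VII derives consequences for policy, and Section VIII concludes.

## II. Related Work

The subsidy market was introduced in [2] and developed in [1]. Later work studied freeriding among subsidized providers [3]. We know of no earlier existence or uniqueness proof for the game of [1]. Uniqueness is known in Cournot models of shared spectrum, including one with intermittent bands [4] and a duopoly with partly overlapping coverage [5]. Those models have neither regional investment under a common fee nor a sharing reward.

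Customer choice in [1] is an attraction model. For a single market, equilibria under such demand are studied in [6]–[8]. Several customer segments facing one price are harder to treat. For mixed logit demand, Aksoy-Pierson, Allon and Federgruen [9] obtain existence under a 50% bound on segment shares, and uniqueness under a stronger condition. Our demand system is different and quality is a decision variable. Our existence and uniqueness theorems need no share bound.

If the fees are frozen, the game resembles a multi-battle contest. Xu, Zenou and Zhou [10] analyze such contests through monotone variational inequalities, in the tradition of Rosen [11]. With player-specific prizes, uniqueness can fail, and Ghosh [12] gives sharp share thresholds that ensure it in lottery Blotto games. These results take the prizes as given, whereas our providers choose them.

We borrow several tools. Perturbing the denominators to prove existence follows Feldman, Lai and Zhang [13]. Relating each player's share to an aggregate is the method of Cornes and Hartley [14] for a single contest. Our Lemma 4 serves that purpose for many contests coupled by a fee and a budget. The coverage criterion in Section VII is Kelly's proportional fairness [15].

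## III. Contributions

Within the model of Section IV, we prove the following.

1. **Existence.** A pure perfect equilibrium exists for any number of providers and regions, with bandwidth allocation and any concave reward (Theorem 1). This settles the question left open in [1]. Pure equilibria can fail to exist for each utility exponent in $(1/2,1)$ (Proposition 1).
2. **Uniqueness.** Consider scalable markets with two or more viable providers and outside calls in every region. A nonzero per-call reward $\delta+\kappa f_j$, where $f_j$ is the provider's fee, gives a unique pure equilibrium outcome in all of them if and only if $\delta=0$ (Theorems 2 and 3).
3. **Control.** In those markets, under the fee-indexed rule, any positive traffic shares can be implemented by dividing an indispensable resource. A larger grant raises its recipient's traffic whenever it changes the outcome (Theorem 4). If no provider dominates a region, coverage is proportionally fair up to a constant (Theorem 5).

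## IV. A Spectrum Market with Subsidy

There are $J\ge2$ providers and $K$ regions. Region $k$ has $n_k>0$ residents, and $o_k\ge0$ outside calls are placed there. In [1], each customer makes $\beta$ home calls and $\alpha$ outside calls, and the latter are spread over the other regions in proportion to population. For $K=2$ this gives $(o_1,o_2)=\alpha(n_2,n_1)$. We allow arbitrary $o_k$.

Provider $j$ has its own cash $E_j\ge0$ and receives a grant $\xi_j$ and bandwidth $B_j$. A *plan* $z_j=(s_j,b_j)\ge0$ distributes these over the regions:
$$S_j:=\sum_k s_{jk}\le E_j+\xi_j,\qquad \sum_k b_{jk}=B_j .$$
It yields signal intensities $\psi_{jk}=Q_{jk}(z_j)$, where each $Q_{jk}$ is continuous, concave and nonnegative.

A provider is *viable* if some plan gives it positive intensity in every region. We assume that a provider that is not viable has zero intensities under all plans. This is automatic in [1], where all regions have the same technology.

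### A. The Customers' Problem

A subscription to $j$ is worth $v_{jk}=\sqrt{\psi_{jk}}$ in region $k$. This is the square-root utility of [1], with constants absorbed into $Q_{jk}$. Any utility exponent below $1/2$ can be absorbed in the same way.

Provider $j$ charges one fee $f_j$, which leaves the surplus $x_{jk}=v_{jk}-f_j$. Its shares of the residents and outside calls in region $k$ are
$$q_{jk}=\frac{x_{jk}}{X_k},\quad p_{jk}=\frac{v_{jk}}{V_k},\qquad\text{where } X_k=\sum_jx_{jk},\quad V_k=\sum_jv_{jk}.\tag{1}$$
For these to be probabilities, we require nonnegative surpluses:
$$0\le f_j\le\min_k v_{jk}.\tag{2}$$
This requirement is implicit in [1], and can be read as a universal service obligation. If $X_k=0$, the residents split equally among the providers with $v_{jk}>0$. If $V_k=0$, all shares in region $k$ are zero.

### B. Provider $j$'s Problem

Provider $j$ serves $\mathcal{OC}_j=\sum_ko_kp_{jk}$ outside calls. It chooses its plan and fee to maximize
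$$U_j=f_j\sum_kn_kq_{jk}+\kappa f_j\,\mathcal{OC}_j+\rho_j(\mathcal{OC}_j)-S_j .\tag{3}$$
Here $\kappa\ge0$, and $\rho_j$ is continuous, concave, nondecreasing and nonnegative.

In [1], $\kappa=0$ and $\rho_j$ is the part of the grant retained after a penalty. It is concave whenever the penalty is convex. The case analyzed there is the *flat rule* $\rho_j(y)=\delta y$. We call the case $\rho_j\equiv0$, $\kappa>0$ the *fee-indexed rule*.

### C. The Government's Problem

A policy $g$ specifies $\kappa$ and all $\xi_j,B_j,\rho_j$. It ranges over a compact metric space $G$, on which these quantities depend continuously ($\rho_j$ jointly with its argument). The budget set of [1] is an example. As there, the government maximizes the expected utility from calls,
$$W=\sum_{j,k}\big(n_kq_{jk}+o_kp_{jk}/\beta\big)v_{jk}.$$

## V. Existence of Perfect Nash Equilibrium

All equilibria in this paper are in pure strategies.

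**Definition 1.** A *perfect Nash equilibrium* consists of a Nash equilibrium $a(g)$ of the providers' game for each $g\in G$, and a policy maximizing $W(a(g))$.

**Theorem 1.** *The game of Section IV has a perfect Nash equilibrium.*

### A. Concavity in the Squared Fee

**Lemma 1.** *Suppose that provider $j$'s shares are $x_{jk}/(x_{jk}+Y_k)$ and $v_{jk}/(v_{jk}+Z_k)$, with fixed $Y_k,Z_k>0$. In the variables $(z_j,\phi)$, where $\phi=f_j^2$, its strategy set is compact and convex and $U_j$ is concave.*

*Proof.* Constraint (2) becomes $0\le\phi\le\min_kQ_{jk}(z_j)$, which gives the first claim. For $Y>0$, let
$$P_Y(y,f)=\frac{yf}{y+Yf}=f-\frac{Yf^2}{y+Yf},\qquad P_Y(0,0)=0 .$$
This function is concave and nondecreasing on $\mathbb R_+^2$. We have
$$f_jq_{jk}=P_{Y_k}\big(\sqrt{\phi\psi_{jk}}-\phi,\ \sqrt\phi\big),\qquad f_jp_{jk}=P_{Z_k}\big(\sqrt{\phi\psi_{jk}},\ \sqrt\phi\big).$$
All arguments are nonnegative and concave in $(z_j,\phi)$, so both expressions are concave. Finally, $\mathcal{OC}_j$ is concave in $z_j$, and hence so is $\rho_j(\mathcal{OC}_j)$. ∎

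### B. Limits of Equilibria

For $\epsilon\ge0$, the *$\epsilon$-game* adds $\epsilon$ to each denominator in (1). Write $\bar w=\sum_k(n_k+\kappa o_k)$.

**Lemma 2.** *Let $a^\nu$ be an equilibrium of the $\epsilon^\nu$-game at policy $g^\nu$, with $(a^\nu,g^\nu,\epsilon^\nu)\to(a,g,0)$. Suppose that some provider is viable at $g$. Then $a$ is an equilibrium at $g$, and all shares converge to those at $a$. If at least two providers are viable, then all $X_k>0$ at $a$. If only one is viable, all its shares at $a$ equal one.*

*Proof.* Any strategy feasible at $g$ is a limit of strategies feasible at $g^\nu$: keep the fractions of cash and bandwidth, and trim the fee.

Call a strategy *strict* if all its surpluses are positive. A viable provider can approximate any strategy by strict ones without losing payoff in the limit. Indeed, each share is continuous if the rivals' total is positive, and equals one for a strict strategy otherwise.

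*At least two viable providers.* Suppose that $X_k=0$ at $a$. Along a subsequence, some viable $j$ has $q^\nu_{jk}\le1/2$.

If $f_j>0$ at $a$, let $j$ cut its fee by a small fixed $t$. None of its shares falls, and its subscriber share in region $k$ tends to one. Its limiting gain is at least $(f_j-t)n_k/2-t\bar w>0$, a contradiction.

If $f_j=0$ at $a$, its fee-dependent income tends to zero. For some $c>0$ and all large $\nu$, it has a plan with all intensities at least $c$. Let it mix this plan, with weight $t$, into its current one and charge $\sqrt{ct}/2$. By concavity, its outside calls remain at least $\sqrt{1-t}$ times their former number, and the same holds for the reward $\rho_j$. The lost reward and added spending are thus $O(t)$, uniformly in $\nu$. Its subscriber share in region $k$ tends to one. The limiting gain is at least $n_k\sqrt{ct}/2-O(t)$, which is positive for small $t$, again a contradiction.

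Hence $V_k\ge X_k>0$ for all $k$, and shares and payoffs converge. So do the payoffs from strict deviations, and no viable provider can gain at $a$.

*One viable provider $j$.* Let $\bar U$ be its payoff with all its shares set to one. This is a continuous upper bound on $U_j$. Its rivals' values tend to zero, so every strict strategy attains $\bar U$ in the limit. Therefore $a_j$ maximizes $\bar U$, and $U_j^\nu\to\bar U(a_j)$. The mixing deviation above shows that $f_j>0$. Then all $v_{jk}>0$, so $j$ has all shares equal to one at $a$ and is playing a best response. Also $p_{jk}^\nu\to1$, and convergence of the payoff forces $q^\nu_{jk}\to1$.

In both cases the shares of a nonviable provider tend to zero. Its spending must then tend to zero, which is its best response at $g$. ∎

*Proof of Theorem 1.* For $\epsilon>0$, the $\epsilon$-game is continuous and, by Lemma 1, concave on compact convex strategy sets. Such a game has an equilibrium [11]. Letting $\epsilon\to0$, compactness and Lemma 2 give an equilibrium at every policy with a viable provider. If nobody is viable, zero spending is an equilibrium.

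Let $W^*$ be the supremum of $W$ over all pairs of a policy and an equilibrium at that policy. If $W^*=0$, it is attained. Otherwise take a convergent maximizing sequence. Someone is viable at the limit policy, since otherwise $W\to0$. By Lemma 2, the limit $(g^*,a^*)$ attains $W^*$. Assign $a^*$ to $g^*$ and any equilibrium to each other policy. ∎

### C. The Exponent 1/2 Is Sharp

**Proposition 1.** *For each $r\in(1/2,1)$, if $v_{jk}=\psi_{jk}^{\,r}$, there is a market with linear technology and no equilibrium.*

*Proof.* Take one region with $n_1=1$, no rewards, and two providers with $v_j=(c_js_j)^r$. Since $r<1$, profitable spending is bounded, and we give each provider more cash than that bound. Consider an equilibrium.

If $X=0$, a provider with share at most $1/2$ gains by cutting its fee if that fee is positive. If its fee is zero, it gains by spending a small $s$ and earning $(c_js)^r/2-s$. If exactly one surplus is positive, its provider gains by raising the fee. So both surpluses are positive, and then so are both fees.

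The first-order conditions give
$$f_j=\frac{Xq_j}{1-q_j},\qquad v_j=(2-q_j)f_j,\qquad s_j=rq_jv_j .$$
Nonnegative profit requires $q_j\ge2-1/r>0$ for both providers. Hence $c_1/c_2=(v_1/v_2)^{1/r}s_2/s_1$ is bounded by a constant depending only on $r$. For larger ratios there is no equilibrium. ∎

## VI. A Spectrum Market with Fee-Indexed Rewards

The proof of Theorem 1 selects the equilibrium that the government likes best. A government cannot make that selection in practice, so we ask when it is unnecessary.

### A. Scalable Networks

Let $\mathcal Y_j(S)$ be the set of vectors $\psi\ge0$ that provider $j$ can meet or exceed with spending at most $S$ and bandwidth $B_j$.

**Definition 2.** Provider $j$ is *scalable* if, for each $B_j$, we have $\mathcal Y_j(S)=\Gamma_j(S)\,\mathcal K_j$ for all $S\ge0$. Here $\Gamma_j(S)\ge0$ is a scalar, and $\mathcal K_j\subset\mathbb R_+^K$ is compact, convex, closed downward, and contains a positive vector.

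Two families of technologies are scalable.

- Those with $Q_j(ts,b)=t^\eta Q_j(s,b)$ for some $\eta\in(0,1]$, since then $\mathcal Y_j(S)=S^\eta\mathcal Y_j(1)$. They include the linear technology of [1], Cobb–Douglas technologies, and linear technologies with spillovers between regions.
- Those with $Q_{jk}=\gamma_{jk}Q(s_{jk},b_{jk})$, where $\gamma_{jk}>0$ and $Q$ is concave, nondecreasing and homogeneous of degree one. An example is the Shannon rate $b\log(1+s/b)$. Superadditivity and proportional splitting give $\mathcal Y_j(S)=\{\psi\ge0:\sum_k\psi_k/\gamma_{jk}\le Q(S,B_j)\}$.

Different providers may have unrelated technologies. The *outcome* of a strategy profile consists of each provider's fee, intensities and total spending. It determines shares, profits and welfare.

**Theorem 2.** *Suppose that all providers are scalable, at least two are viable, and all $o_k>0$. Under the fee-indexed rule, with any $\kappa>0$, the providers' game has exactly one equilibrium outcome. Among policies meeting these conditions, the outcome depends continuously on the policy.*

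Fees are bounded by the largest attainable value, so the government can keep its reward payments within any positive budget by its choice of $\kappa$. Subsections B and C prove the theorem and assume its hypotheses.

### B. A Provider's Optimality Conditions

Treat each region as two *pools*, indexed together by $i=1,\dots,2K$. The subscriber pool of region $k$ has weight $w_i=n_k$, and provider $j$'s bid in it is $y_{ji}=x_{jk}$. The visitor pool has weight $w_i=\kappa o_k$ and bid $y_{ji}=v_{jk}$. Bids are linear in $(v_j,f_j)$. The totals $T_i=\sum_jy_{ji}$ are positive in equilibrium, by Lemma 2 applied to a constant sequence.

We drop $j$ when discussing one provider, and write $\|y\|^2=\sum_iw_iy_i^2$. Table I collects the notation.

**Table I. Notation for one provider**

| Symbol | Description |
|---|---|
| $\pi_i=y_i/T_i$ | Share of pool $i$ |
| $D=\sum_iw_i\pi_i$ | Traffic carried; revenue is $fD$ |
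| $h=\lVert\pi\rVert^2/D$ | Traffic-weighted mean share, in $(0,1]$ |
| $L=\min\{t\ge0:\psi\in t\mathcal K\}$ | Network size |
| $C(L)$ | Least cost of size $L$, or $+\infty$ if unaffordable |
| $\mu=f(2-h)D/(2L)$ | Marginal revenue of size |

The size $L$ is a convex, nondecreasing, positively homogeneous function of $\psi$, and vanishes only at zero. By scalability, the least cost of $\psi$ depends only on $L$. The function $C$ is nondecreasing, has $C(0)=0$, and is convex because $Q_j$ is concave.

Revenue is nondecreasing in $v$ at a fixed fee. An equilibrium strategy therefore spends exactly $C(L)$, and maximizes $fD-C(L)$ over all $(v,f)$ satisfying (2). The derivative of revenue in a direction $(\dot v,\dot f)$ is
$$\dot fD+f\sum_iw_i(1-\pi_i)\frac{\dot y_i}{T_i}.\tag{4}$$
In the direction $(v,f)$ itself, this equals $f(2-h)D$.

**Lemma 3.** *In equilibrium, each provider is either inactive, with $(v,f)=0$, or active, with $f>0$. At least two are active. For an active provider, $0<\pi_i<1$ in every visitor pool, and $\mu$ is a subgradient of $C$ at $L$.*

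*Proof.* If $f=0$ and $v\ne0$, a positive vector of the same size with a positive fee earns more at the same cost. Since all $X_k>0$, someone is active, and a lone active provider could raise its fee. So at least two are active. By (2), active providers have positive values everywhere, which gives the claim on visitor pools.

The strategy $\sqrt{t/L}\,(v,f)$ has size $t$. By (4), its revenue has derivative $\mu$ at $t=L$. Optimality of $t=L$ and convexity of $C$ give $\mu\in\partial C(L)$. ∎

### C. Comparing Two Equilibria

Take two equilibria, unprimed and primed, of markets that differ at most in the providers' cash. Define
$$\tau_i=\frac{T_i'}{T_i},\qquad \Phi_j=\sum_iw_i(\pi'_{ji}-\pi_{ji})\log\tau_i .$$
The shares in each pool sum to one, so
$$\sum_j\Phi_j=0.\tag{5}$$
We will show that $\Phi_j<0$ for any provider whose values or fee change while its cash does not. This takes two bounds, one in terms of network size and one in terms of its marginal revenue.

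**Lemma 4.** *If a provider is active in both equilibria, then*
$$\Phi\le\tfrac12(D'-D)\log\frac{L'D}{LD'}-\big(\sqrt{D'}-\sqrt D\big)^2,\tag{6}$$
$$\Phi\le(D'-D)\log\frac{\mu}{\mu'}-\tfrac12\|\pi'-\pi\|^2 .\tag{7}$$
*If moreover $D'=D$ and $\Phi=0$, then $\pi'=\pi$ and $(v',f')=\lambda(v,f)$, where $\lambda=\sqrt{L'/L}$.*

*Proof.* Put $\sigma=f'/(\lambda f)$. The strategy $(v',f')/\lambda$ has size $L$. Every point of the segment from $(v,f)$ to it satisfies (2). Each such point also has size at most $L$, because squaring is convex and size is convex and nondecreasing in $\psi$. Revenue therefore has a nonpositive derivative at the start of the segment. By (4), and by the same argument with the equilibria exchanged,
$$\sum_iw_i\pi'_i(1-\pi_i)\frac{\tau_i}{\lambda}\le(2-h-\sigma)D,\qquad \sum_iw_i\pi_i(1-\pi'_i)\frac{\lambda}{\tau_i}\le(2-h'-\sigma^{-1})D'.\tag{8}$$

For any $t>0$, the identity $\pi_i'-\pi_i=\pi_i'(1-\pi_i)-\pi_i(1-\pi_i')$ gives
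$$\Phi=(D'-D)\log(\lambda t)+\sum_iw_i\Big[\pi'_i(1-\pi_i)\log\frac{\tau_i}{\lambda t}+\pi_i(1-\pi'_i)\log\frac{\lambda t}{\tau_i}\Big].$$
Apply $\log u\le u-1$ inside the sum, and then (8). Since $hD=\|\pi\|^2$ and $h'D'=\|\pi'\|^2$, we obtain
$$\Phi\le(D'-D)\log(\lambda t)+(2-\sigma)\frac Dt+(2-\sigma^{-1})D't-D-D'-\frac{\|\pi-t\pi'\|^2}{t}.\tag{9}$$

Taking $t=\sqrt{D/D'}$ and using $\sigma+\sigma^{-1}\ge2$ proves (6).

For (7), take $t=D/D'$. By the definition of $\mu$,
$$\lambda t=\frac{\mu}{\mu'}\,\sigma\,\frac{2-h'}{2-h}.$$
Let $Z=\|\pi-t\pi'\|^2/t\ge0$. Then (9) becomes
$$\begin{aligned}\Phi\le{}&(D'-D)\log\frac\mu{\mu'}+D'(\log\sigma+1-\sigma)+D(\log\sigma^{-1}+1-\sigma^{-1})\\&+(D'-D)\log\frac{2-h'}{2-h}-Z .\end{aligned}\tag{10}$$
The two terms in $\sigma$ are nonpositive. Expanding $Z$ gives
$$Z=hD'+h'D-2\sum_iw_i\pi_i\pi_i'=\|\pi'-\pi\|^2+(D'-D)(h-h').$$
By the mean value theorem, $\log\frac{2-h'}{2-h}=\vartheta(h-h')$ for some $\vartheta\in[1/2,1]$. The second line of (10) therefore equals
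$$-(1-\vartheta)Z-\vartheta\|\pi'-\pi\|^2\le-\tfrac12\|\pi'-\pi\|^2,$$
which proves (7).

If $D'=D$ and $\Phi=0$, then $t=1$ and equality holds throughout. Thus $\pi'=\pi$ and $\sigma=1$. Equality in $\log u\le u-1$ gives $\tau_i=\lambda$ wherever $0<\pi_i<1$. This includes every visitor pool, so $v'=\lambda v$. ∎

**Lemma 5.** *If a provider has the same cash in both markets, then $\Phi\le0$, with equality only if $(v',f')=(v,f)$.*

*Proof.* The claim is trivial if the provider is inactive in both equilibria. Exchanging the equilibria leaves $\Phi$ unchanged, so two cases remain.

*Active in both.* Subgradients of a convex function are monotone, so
$$(\mu'-\mu)(L'-L)\ge0.\tag{11}$$
Suppose that $D'\ne D$, say $D'>D$. If $L'\le L$, then (6) gives $\Phi<0$. If $L'>L$, then $\mu'\ge\mu$, and (7) gives $\Phi<0$.

Suppose that $D'=D$. Then (7) gives $\Phi\le0$. In case of equality, Lemma 4 gives $\pi'=\pi$ and $(v',f')=\lambda(v,f)$. Hence $L'=\lambda^2L$ and $\mu'=\mu/\lambda$, and (11) forces $\lambda=1$.

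*Active only in the primed equilibrium.* In the unprimed equilibrium the provider earns zero. It could enter with $t(v',f')$ for small $t>0$, earning revenue
$$t^2f'\sum_iw_i\pi'_i\tau_i+o(t^2).$$
By convexity and Lemma 3, its cost would be at most
$$t^2C(L')\le t^2\mu'L'=t^2f'(1-h'/2)D'.$$
Entry is not profitable, so $\sum_iw_i\pi_i'\tau_i\le(1-h'/2)D'<D'$. Therefore
$$\Phi=\sum_iw_i\pi_i'\log\tau_i\le\sum_iw_i\pi'_i(\tau_i-1)<0.\qquad∎$$

*Proof of Theorem 2.* An equilibrium exists by Theorem 1. For two equilibria of the same market, (5) and Lemma 5 force every $\Phi_j$ to vanish. So all values and fees agree, and so does the spending $C_j(L_j)$. Continuity follows from compactness, Lemma 2 and uniqueness. ∎

### D. Rewards with a Flat Part

Fee-indexing is what produces (8). It makes every provider weigh outside calls against subscribers in the same ratio $\kappa$. Under the flat rule the ratio is $\delta/f_j$, so cheap providers care mostly about visitors and expensive ones about residents. The next theorem shows that this can destroy uniqueness.

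**Theorem 3.** *Let the reward per outside call be $\delta+\kappa f_j$, with $\delta>0$ and $\kappa\ge0$. There is a market with three viable providers, two regions, the calling pattern of [1], equal grants and technologies $Q_{jk}=\gamma_{jk}s_{jk}$ that has at least two equilibria. Provider 1 holds more than 99% of all subscribers in one of them and less than 1% in another.*

*Proof.* See the Appendix. ∎

**Corollary 1.** *Let $\delta,\kappa\ge0$, not both zero. The per-call reward $\delta+\kappa f_j$ gives a unique equilibrium outcome in every scalable market with at least two viable providers and all $o_k>0$ if and only if $\delta=0$.*

## VII. Government Policies

In this section the rule is fee-indexed, all providers are scalable, and all $o_k>0$. Provider $j$'s *traffic share* is $D_j/\bar w$. For $\kappa=1/\beta$, this is its share of all calls, home and outside.

### A. Control of Market Shares

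The numerical results of [1] suggest that grants can strengthen small providers and prevent monopoly. Under fee-indexing this has an exact form.

**Theorem 4.**

*(a) Suppose that the government divides a fixed positive amount of one resource, cash or bandwidth, holding the rest of the policy fixed. Suppose that a provider is viable exactly when it receives a positive amount. For every probability vector $\theta$ with positive entries, some division gives each provider $j$ the traffic share $\theta_j$ in the unique equilibrium outcome.*

*(b) Suppose that $j$ and at least one other provider are viable, and that $\xi_j$ alone is raised. Then either the outcome is unchanged, or*
$$1<D_j'/D_j<L_j'/L_j .$$

The hypothesis of (a) holds for cash with the linear technology and $E_j=0$, as in [1]. It holds for bandwidth with the Shannon technology whenever all providers have some cash, however unequal.

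*Proof.* (a) At a vertex of the simplex of divisions, one provider carries all traffic. Elsewhere Theorem 2 applies. By Lemma 2, each $D_j$ is continuous on the whole simplex, so the sets $F_j=\{D_j\ge\theta_j\bar w\}$ are closed.

On the face where only the providers in a set $A$ receive the resource, $\sum_{j\in A}D_j=\bar w$. That face is therefore covered by the sets $F_j$ with $j\in A$. By the Knaster–Kuratowski–Mazurkiewicz lemma [16], closed sets with this covering property have a common point. Since $\sum_jD_j=\bar w$, at that point $D_j=\theta_j\bar w$ for all $j$.

(b) If $L_j'\le L_j$, the new equilibrium is feasible in the old market. It is then an equilibrium there, and the outcome is unchanged.

Let $L_j'>L_j$. By (5) and Lemma 5 for the other providers, $\Phi_j\ge0$. The entry argument in Lemma 5 needs only that $j$ can afford small networks, which viability ensures. So $j$ is active in both equilibria.

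If $D_j'=D_j$, then (7) makes every $\Phi$ vanish. The rivals' values are then unchanged, while $v_j'=\lambda v_j$ with $\lambda>1$ and $\pi_j'=\pi_j$. This is impossible in a visitor pool. Thus $D'_j\ne D_j$, and (6) gives
$$(D_j'-D_j)\log\frac{L_j'D_j}{L_jD_j'}>0.$$
If $D_j'<D_j$, the two factors would have opposite signs. So both are positive, which is the claim. ∎

### B. Coverage Across Regions

We measure the coverage of region $k$ by the total value $V_k$ offered there, and give it the weight $\omega_k=(n_k+\kappa o_k)/\bar w$. Exact proportional fairness would mean that $\sum_k\omega_kV_k'/V_k\le1$ for every alternative deployment.

**Theorem 5.** *Suppose that at least two providers are viable and that no equilibrium share $q_{jk}$ or $p_{jk}$ exceeds $\bar\pi<1$. Let $V'$ result from any other plans in which no provider spends more than it does in equilibrium. Then*
$$\sum_k\omega_k\Big(\frac{V_k'}{V_k}\Big)^2\le\frac{2}{1-\bar\pi}.$$

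*Proof.* An inactive provider spends nothing. It has $v'=0$, since otherwise it could earn a profit at no cost.

An active provider can mix the alternative plan into its own with weight $t$ and charge $\sqrt{1-t}\,f$. This costs no more and yields intensities at least $(1-t)\psi+t\psi'$. So (4) is nonpositive for $\dot f=-f/2$ and $\dot v_k=(v_k'^2/v_k-v_k)/2$. Using $X_k\le V_k$, we get
$$(1-\bar\pi)\sum_k\frac{n_k+\kappa o_k}{V_k}\,\frac{v_k'^2}{v_k}\le(2-h)D\le2D .$$
Sum over the active providers, and apply the Cauchy–Schwarz bound $\sum_jv_{jk}'^2/v_{jk}\ge V_k'^2/V_k$. ∎

For example, if no provider holds a majority of any pool, then no redeployment multiplies coverage by more than 2 on weighted average. This bound does not depend on the number of regions or on the technologies.

## VIII. Conclusion

With square-root utility, concave technologies and rewards, and fees bounded as in (2), the proof-of-sharing market always has a perfect equilibrium. For scalable networks with competition and outside calls everywhere, indexing the reward to each provider's own fee makes the outcome unique. It also lets the government set traffic shares through an indispensable resource. Any flat component forfeits the uniqueness guarantee.

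We have not determined whether the flat rule gives uniqueness with only two providers or with identical technologies, since Theorem 3 uses three providers with unequal costs. We also do not know whether Theorem 2 holds without scalability, and we have not treated providers that may price some regions out of their service.

## Appendix: Proof of Theorem 3

For small $\epsilon>0$, let $(n_1,n_2)=(1,\epsilon^2)$ and $\alpha=\epsilon$, so that $(o_1,o_2)=(\epsilon^3,\epsilon)$. Changing the unit of money rescales $\delta$ and the coefficients $\gamma_{jk}$ but not $\kappa$. We may therefore take $\delta=1/\epsilon$.

Write the linear technologies as $s_{jk}=c_{jk}v_{jk}^2/2$, with
$$(c_{11},c_{12})=(1,3),\qquad(c_{j1},c_{j2})=(\epsilon,d/\epsilon)\quad(j=2,3),$$
where $d>0$ is chosen below. Set $E_j=0$ and $\xi_j=(1+\epsilon^2)/3$. The grants then total $\delta(o_1+o_2)$, as in [1].

Let $m_{jk}=f_jn_k(1-q_{jk})/X_k$. Consider a profile with positive fees, positive surpluses and slack budgets. By Lemma 1, it is an equilibrium if it satisfies the first-order conditions
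$$m_{jk}+(\delta+\kappa f_j)\,o_k\frac{1-p_{jk}}{V_k}=c_{jk}v_{jk},\tag{12}$$
$$m_{j1}+m_{j2}=\sum_k(n_kq_{jk}+\kappa o_kp_{jk}).\tag{13}$$

We seek solutions in which providers 2 and 3 act alike. Introduce six positive unknowns $(t,q,X,e,\ell_1,\ell_2)$ with $q<1$. Put $f=qX/t$ and $\Delta=\epsilon e\ell_1+2f\ell_2$, and define the profile by
$$f_1=f,\qquad f_2=f_3=\epsilon e,\qquad X_1=X,\qquad q_{11}=q,$$
$$X_2=\frac{2\epsilon^3ef}{\Delta},\qquad q_{22}=q_{32}=\frac{\epsilon e\ell_1}{\Delta}.$$
Substitution shows that $m_{12}=\ell_1$ and $m_{22}=m_{32}=\ell_2$.

Divide (12) for $(j,k)=(2,1)$ by $\epsilon$. The six equations for providers 1 and 2 then extend smoothly to $\epsilon=0$, where $V_2=f$ and $p_{12}=1$. At $\epsilon=0$ they read
$$1-q=(1+t)X,\qquad \ell_1=3f,\qquad \frac{f(1-q)}X+\ell_1=q,$$
$$e(1+q)=(1-q)X^2,\qquad \ell_2=\frac{1-q}2,\qquad \ell_2+\frac1f=de .$$
Given the first two equations, the third is equivalent to $t/X=4+t$. The first five equations therefore give
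$$X=\frac t{4+t},\quad q=\frac{4-t^2}{4+t},\quad \ell_1=3f=\frac{3q}{4+t},\quad e=\frac{(1-q)X^2}{1+q},\quad \ell_2=\frac{1-q}2 .$$
For $0<t<2$ these are positive and $q<1$. The last equation becomes
$$R(t):=\frac{e}{\ell_2+1/f}=\frac1d .$$

The function $R$ is rational and satisfies $0<R\le ef$ on $(0,2)$. It tends to zero at both endpoints, since $e\to0$ as $t\to0$ and $f\to0$ as $t\to2$. Being nonconstant, it has finitely many critical points. For large $d$, the equation $R(t)=1/d$ thus has a simple root near $0$ and another near $2$. Fix $d$ so large that $q>0.995$ at the first root and $q<0.005$ at the second.

Each elimination above solves for one unknown with nonzero derivative. Hence the Jacobian of the six equations is nonsingular wherever $R'(t)\ne0$. By the implicit function theorem, both solutions persist for small $\epsilon>0$, with positive fees and surpluses.

As $\epsilon\to0$, the spending of providers 2 and 3 tends to zero. That of provider 1 tends to
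$$\frac{q^2\,\big((1+t)^2+3\big)}{2(4+t)^2}\le\frac16 .$$
So all budgets are slack, and both solutions are equilibria of the same market. Provider 1's share of all subscribers tends to $q$, which completes the proof. ∎
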